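# How Far Can a Better Reward Take QFlip? Tight Bounds for Local Rewards in the FlipIt Security Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlipIt models a stealthy contest for a computing resource. The QFlip strategy of Oakley and Oprea plays it by Q-learning. Since a player cannot observe what a move gains, QFlip is trained on a substitute reward. We ask how much a better substitute can achieve. We study the policy that is greedy for the exact Q-function on QFlip's composite states, and we measure its loss (one minus its benefit) against renewal opponents. For large move costs, we construct an opponent against which the optimal benefit is close to 1, while every constant takeover reward, at every discount, yields a benefit close to 0 or below. Our main result concerns *local* rewards, which credit a takeover with any nonnegative function of the player's waiting time and the feedback received. For opponents whose gaps are at most $\Delta$, the best worst-case ratio to the optimal loss is $\Theta(\log\Delta/\log\log\Delta)$. This assumes that the move cost, the discount horizon and the logarithm of the largest credit are at most $\Delta^{1/24}$. Randomizing the action choice removes the barrier: a learner that uses only QFlip's statistics has at most twice the optimal loss against every renewal opponent with bounded gaps.

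## 1 Introduction

Advanced Persistent Threats can hold a system for a long time without being noticed. The FlipIt game of van Dijk et al. [4] abstracts this situation. Two players pay to seize a resource, and neither is told when the other has seized it. A *Last Move* (LM) player learns one thing whenever it moves: how long ago the opponent last moved.

Oakley and Oprea [10] introduced QFlip, an LM strategy based on Q-learning. They proved that it converges to optimal play against a Periodic opponent when the discount is zero. They also found experimentally that a version with *composite* states, which record both players' clocks, does well against Periodic, Exponential, Uniform and Normal opponents. Their central design problem was the reward. Waiting is worth $0$, and a wasted move is worth minus the move cost, but the worth of a takeover is hidden. After considering rewards for moving soon after the opponent and rewards based on prior gain, they chose a constant.

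In this paper we ask whether some other takeover reward would make this approach work against all renewal opponents. To separate reward design from the speed of learning, we grant the learner the exact Q-function, and we call the resulting greedy policy the *limit policy*. We compare its loss, meaning time out of control plus move costs, with the smallest loss of any LM strategy.

The obstacle we find is due to stealth. When the opponent moves in bursts, LM feedback says how likely it is that control was lost, but it says little about how long ago. A deterministic rule must then either react too slowly to some small risk, or react separately to many risks that one move could have covered. Our contributions are:

- For every $\epsilon>0$ and every large enough move cost, we give an opponent with optimal benefit at least $1-\epsilon$ against which every constant reward and every discount yield benefit at most $\epsilon$ (Theorem 1).
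- We prove that every local reward loses a factor $\Omega(\log\Delta/\log\log\Delta)$ against some opponent with gaps at most $\Delta$. The move cost, the discount horizon and the logarithm of the largest credit may be as large as $\Delta^{1/24}$ (Theorem 2).
- We show that crediting the player's own waiting time, with discount zero, matches this bound (Theorem 3).
- We show that a randomized action choice reduces the factor to 2. With exact flip probabilities this holds for all renewal opponents. With probabilities learned during play it holds for all those with bounded gaps (Theorem 4).

*Paper organization.* Section 2 reviews earlier work. Sections 3 and 4 define the game and the rewards. Sections 5 and 6 prove the lower bounds, Section 7 proves the upper bounds, and Section 8 concludes.

## 2 Related Work

Van Dijk et al. [4] found the best LM responses to Periodic and Exponential opponents. They also proposed a Greedy strategy, which needs the opponent's distribution and is not always optimal. Zheng et al. [13] studied online learning of the timing of security updates. After QFlip, Greige and Chin [6] trained deep Q-networks for FlipIt, and Cadet et al. [3] trained defenders against pools of attackers. Both studies are experimental. Both reward true ownership time, which LM feedback does not determine. We know of no earlier worst-case analysis of rewards computed from LM feedback. Abel et al. [1] showed, in a general setting, that some tasks cannot be expressed by Markov rewards. Our question is quantitative and concerns one reward used against a whole class of environments.

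With a constant reward and no discount, the limit policy moves when the probability of having lost control reaches a threshold. This is essentially the inspection rule of Munford and Shahani [9].

Our proofs borrow ideas from online algorithms. Trading move costs against delay is the subject of the TCP acknowledgment problem [5,7]. Placing each new burst where the algorithm is about to act is a standard lower-bound device there [2,5], and it inspired Case 3 of our main proof. Balancing two expected costs to obtain a factor 2 is used by Levi et al. [8]. Replacing a counter by a coin is an idea of Raghavan and Snir [11]. Theorem 4 combines these two ideas in a game where a player's information depends on its own moves.

## 3 Background on the FlipIt Game

Time runs in ticks $t=0,1,2,\dots$. Player 0 moves at ticks $0=S_0<S_1<\cdots$. Its *gaps* $S_{i+1}-S_i$ are independent copies of a positive integer random variable $X$. The *age* $A_t$ is the time since its last move at or before $t$.

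Player 1 has a free move at tick 0. Each later move costs an integer $k\ge1$ and reveals the current age. Within a tick Player 0 acts first, and the tick belongs to whoever moved most recently. (In [10] a takeover comes one tick later, so the optimal benefit against period $\delta$ is $1-(k+1)/\delta$ there and $1-k/\delta$ here. All our results use the present convention.)

Let $L_T$ be the number of ticks in $\{1,\dots,T\}$ that Player 1 loses, plus $k$ times its number of moves in those ticks. We use the following notation.

| Symbol | Description |
|---|---|
| $\rho$, $\bar F(y)$ | $\mathbb E X$ and $\Pr[X>y]$ |
| $\Delta$ | An upper bound on $X$, when there is one |
| $\ell$ | Player 1's loss, $\limsup_T \mathbb E L_T/T$ |
| $\beta$ | Player 1's benefit, $1-\ell$ |
| $\ell^*$, $\beta^*$ | Optimal values over all LM strategies that know the law of $X$ |

We repeatedly use the *renewal property*: given everything up to tick $t$, the law of Player 0's later moves depends only on $A_t$.

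## 4 Rewards and Limit Policies for QFlip

**Modeling State.** The state is $(a,z)$, where $z\ge1$ is the time since Player 1's previous move and $a$ is the age that this move revealed. This is the composite state $(z,a+z)$ of [10] in other coordinates.

A move in state $(a,z)$ is *flipping* if Player 0 has moved since Player 1's previous move, and then it reveals an age $y<z$. Otherwise it is *consecutive* and reveals $a+z$. For $0\le y<z$, let $\nu_{a,z}(y)$ be the probability of revealing $y$. The flip probability is
$$q(a,z)=\sum_{y<z}\nu_{a,z}(y)=\Pr[X\le a+z\mid X>a].$$
By the renewal property, these states form a Markov Decision Process.

**Modeling Reward.** A *local reward* is given by a bounded function $g(z,y)\ge0$, the credit for a takeover:
$$
r=\begin{cases}0&\text{for waiting},\\ -k&\text{for a consecutive move},\\ g(z,y)-k&\text{for a flipping move that reveals }y.\end{cases}
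$$
QFlip uses a constant $g$ determined by $k$ and $\rho$. A bonus for moving soon after the opponent is a decreasing function of $y$. The natural LM estimate of prior gain is $z-y$. We assume no monotonicity or smoothness of $g$.

**Value Estimation.** Fix a discount $\gamma\in[0,1)$. Let $V(a,z)$ be the optimal discounted reward, and write $V(a)=V(a,1)$. Let $G(a,z)$ be the optimal Q-value of moving. Then
$$G(a,z)=-k+\sum_{y<z}\nu_{a,z}(y)\bigl(g(z,y)+\gamma V(y)\bigr)+(1-q(a,z))\,\gamma V(a+z),\tag{1}$$
$$V(a,z)=\max\{G(a,z),\ \gamma V(a,z+1)\},\qquad 0\le V\le \frac{\sup g}{1-\gamma}.\tag{2}$$

A *limit policy* fixes in each state an action that attains the maximum in (2), with ties broken arbitrarily. Such a policy is the target of Q-learning [12]. It moves only where $G\ge0$. If it waits $z$ ticks after seeing age $a$, then $V(a)=\gamma^{z-1}G(a,z)\le G(a,z)$. If it waits forever, then $V(a)=0$.

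## 5 Theoretical Analysis for Constant Rewards

We first show that tuning QFlip's constants cannot make it reliable, even when the opponent is known.

**Theorem 1.** *For every $\epsilon\in(0,1)$ and every sufficiently large $k$, there is a renewal opponent with $\beta^*\ge1-\epsilon$ such that, for every constant $g\ge0$ and every $\gamma\in[0,1)$, every limit policy has $\beta\le\epsilon$.*

The opponent alternates long quiet spells with bursts. A large credit lures the player into contesting the bursts, and a small credit makes it neglect the quiet spells.

*Proof.* Put $\mu=e^{-2/\epsilon}/4\le\epsilon/4$, and let $k\ge1+\mu^{-2}$. Take $0<p\le\mu$ and $h=p\mu/(1-\mu)$. Player 0 moves with probability $1-p$ if it moved in the previous tick, and with probability $h$ otherwise. This is a renewal strategy that moves in a fraction $\mu$ of all ticks.

Moving every $z$ ticks has loss at most $k/z+\mu+hz$. Take $z=\lceil4k/\epsilon\rceil$, and fix $p$ so small that $hz\le\epsilon/2$. Then $\beta^*\ge1-\epsilon$.

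All ages $a\ge1$ have the same value $V(1)$. From such an age, a move after $z$ ticks flips with probability $q=1-(1-h)^z$. It reveals age 0 with probability
$$\mu\bigl(1-(1-p-h)^z\bigr)\in[\mu q,\mu].\tag{3}$$
Define the *net* of a waiting period as its expected number of controlled ticks minus $k$. A period of length $z$ has net at most $q/h$ if it starts at an age $a\ge1$, and at most $pz$ if it starts at age 0. Every period, including an infinite one, has net at most $1+1/h$.

*Case 1: $g(1-2p)>k$.* We claim that the policy moves in state $(0,1)$. Since $G(0,1)>0$, we have $V(0)>0$, so its waiting time $z$ at age 0 is finite. Suppose that $z\ge2$, and insert an extra move after one tick. This move earns $g(1-p)-k$ in expectation. It turns the later move from flipping into consecutive with probability at most $p$, and it does not change the state after that move. The value rises by at least $g(1-2p)-k>0$, a contradiction.

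Let $\psi(0)=-(k-1)/p$ and $\psi(a)=0$ for $a\ge1$. From age 0, the net plus the expected change in $\psi$ is $(1-k)+(k-1)=0$. From an age $a\ge1$ with a finite wait, (3) bounds this quantity by $q/h-\mu q(k-1)/p\le0$. Since $\psi$ is bounded and at most one period is infinite, the expected total net is bounded above. Hence $\beta\le0$.

*Case 2: $g(1-2p)\le k$.* Let $d=\max\{V(0)-V(1),0\}$. A move from age 0 earns at most $g-k\le2pg$, and it reveals age 0 with probability at most $1-p$. If $d>0$, the policy does move from age 0, so
$$V(0)\le2pg+V(1)+(1-p)d.$$
In either event $d\le2g$.

Suppose that the policy waits $z<\infty$ ticks from an age $a\ge1$. By (3),
$$V(1)\le G(a,z)\le gq-k+V(1)+2\mu g.$$
This forces $g>0$ and $(1-h)^z=1-q\le2p+2\mu\le4\mu$. Since $1-h\ge e^{-2h}$, we get $z\ge1/(\epsilon h)$.

So every period of length $z$, from any age, has net at most $\min\{\epsilon z,\,1+1/h\}$. Summing over the periods that begin by tick $T$ gives at most $\epsilon T+O(1)$. Hence $\beta\le\epsilon$. ∎

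QFlip also drops out when $k\ge\rho$. Here $\rho=1/\mu<k$, so this test would give benefit 0. Theorem 1 shows that removing the test does not repair the strategy.

## 6 Theoretical Analysis for Local Rewards

Our main result allows the reward and the discount to depend on $k$, on $\Delta$ and on the opponent's exact mean.

**Theorem 2.** *There are constants $c>0$ and $\Delta_0$ with the following property. For every $\Delta\ge\Delta_0$ and $k\le\Delta^{1/24}$ there is $\rho>k$ such that, whenever*
$$\frac1{1-\gamma}\le\Delta^{1/24}\qquad\text{and}\qquad 0\le g\le\exp(\Delta^{1/24}),$$
*some renewal opponent with mean $\rho$ and gaps at most $\Delta$ forces every limit policy to have*
$$\ell\ \ge\ c\,\frac{\ln\Delta}{\ln\ln\Delta}\,\ell^*.$$

We build opponents whose long gaps contain many copies of a *gadget*. Lemma 1 reduces the theorem to finding a gadget that is cheap for a good strategy and expensive for the limit policy. Lemmas 2–4 describe the limit policy through two sums of rewards. We then choose among three gadgets according to the size of these sums.

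**Parameters.** Write $R=2^{15}n^4$, and let $n$ be the largest integer with $R^{n+1}\le\Delta^{1/12}$. Then $n=\Theta(\ln\Delta/\ln\ln\Delta)$ and $R^{n+1}=\Delta^{1/12-o(1)}$. We take $\Delta_0$ large, so that $n\ge2$. Set
$$b=k^2R^{n+1},\quad s=b^2,\quad D=b^3/8,\quad \rho=2sD,\quad h=\frac1{4s},\quad B=4nks,$$
$$Z_i=kR^{\,n+1-i}B\qquad(1\le i\le n).$$
We have $b\le\Delta^{1/6}$, $s\ge\Delta^{1/7}$ and $Z_1=32nD/R$. Therefore
$$hB=nk,\qquad 160n^3Z_1\le D,\qquad 2b\rho\le\Delta,\qquad \frac{\gamma^s\sup g}{1-\gamma}\le\frac k8.\tag{4}$$

**Opponents.** A *gadget* is a list of probabilities $\eta_1,\dots,\eta_N$, with $N<D$, such that
$$\sum_x\eta_x\le h\qquad\text{and}\qquad\sum_x\eta_x(N-x)\le k.\tag{5}$$
A gadget and a number $p\in\{1/b,1\}$ define an opponent. With probability $1-p$ a gap is *short*, and uniform on $\{1,\dots,s\}$. Otherwise it is *long*.

We specify a long gap by its hazard at each age, that is, its probability of ending there given that it has not ended earlier. For $1\le j\le s$, *block $j$* consists of the ages $jD+x$ with *position* $x\in\{0,\dots,D-1\}$. The hazard is $h$ at position 0 and $\eta_x$ at positions $1,\dots,N$. It is zero at all other ages below $(s+1)D$.

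A long gap survives all blocks with probability at least $1-2hs=1/2$. It then ends at one of two adjacent *terminal* ages in $[(s+1)D,\,2b\rho]$. If all terminal mass is at the left end of this range, the mean gap is at most $\rho$. If it is at the right end, the mean is at least $\rho$. We may therefore choose the terminal ages and their weights so that $\mathbb EX=\rho$. By (4), all gaps are at most $\Delta$.

Call the opponent *forcing* if the following holds for every limit policy. After a move that reveals a position $x<B$ of any block, the expected loss in the next $D-1-x$ ticks is at least $nk/2$.

**Lemma 1.** *Against a forcing opponent, every limit policy has $\ell\ge(n/56)\,\ell^*$.*

*Proof.* Say that a *window* $[t,t+D)$ opens at $t$ if $A_{t-1}=jD-1$ for some $1\le j\le s$. Windows are disjoint, because a new gap must last $D$ ticks before it opens one. By the renewal-reward theorem, they open at rate at least $ps/(2\rho)$.

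Condition on the history before a window opens. This determines the time of Player 1's next move. If that time is at least $t+B$, then with probability $h$ Player 0 moves at $t$ and holds $B$ ticks. The expected loss is then at least $hB=nk$. Otherwise, with probability at least $1-2h\ge1/2$, the move reveals a position below $B$, and forcing applies. Each window thus costs at least $nk/4$ in expectation, and
$$\ell\ge psnk/(8\rho).$$

To bound $\ell^*$, call the ages $jD$ and $jD+N$ (for $1\le j\le s$) and the terminal ages *checkpoints*. Consider the following strategy. After seeing an age below $s$, wait $b$ ticks. After seeing any other age, wait until the current gap would reach its next checkpoint.

During one gap this strategy makes a first move, at most $b$ moves that follow a revealed age below $s$, and, if the gap is long, at most $2s+2$ checkpoint moves.

Charge each stretch of lost ticks to the gap that contains the strategy's preceding move. If that move revealed an age below $s$, the stretch is shorter than $b$. Otherwise the gap is long, and the stretch runs from its end to the first checkpoint at or after its end. By (5), this distance has expectation at most $sk$ for a long gap.

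The expected charge per gap is therefore at most
$$k(b+1)+b+p(3s+2)k\le7psk,$$
since $ps\ge b$. Hence $\ell^*\le7psk/\rho$. ∎

**Lemma 2.** *Let $p=1/b$, and let $u(j)$ be the probability that Player 0 moves at tick $j$. Then $1/(2s)\le u(j)\le4/s$ for $1\le j<D$.*

*Proof.* Let $M_j$ count Player 0's moves in $[0,j)$. The truncated gaps $\min\{X,s\}$ have mean at least $s/2$, so Wald's identity gives $\mathbb EM_j\le2(j+s)/s$. In particular, any $s$ consecutive ticks contain at most 4 moves in expectation. No long gap ends before tick $D$, so
$$u(j)=\frac{1-p}{s}\sum_{i=1}^{\min\{s,j\}}u(j-i)\le\frac4s.$$

The same formula shows that $s\,u(j)$ is at least the probability that the last gap to begin before $j$ is short. This probability is at least $1-p\,\mathbb EM_j\ge1-4D/(bs)=1/2$. ∎

**Lemma 3.** *Every limit policy has the following properties.*

*(a) If it reaches a state with $V(a,z)>k/8$ at tick $t$, it moves in $[t,t+s)$.*

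*(b) If it moves at tick $t$ in a state with $q(a,z)=0$, it moves again in $(t,t+s]$.*

*(c) Let $U(a)$ be the optimal discounted reward over the first $s$ ticks from state $(a,1)$. Then $U(a)\le V(a)\le U(a)+k/8$. In particular, $V(a)\le k/8$ if Player 0 cannot move within $s$ ticks after age $a$.*

*Proof.* (a) If the policy waits $s$ times, then $V(a,z)=\gamma^sV(a,z+s)\le k/8$ by (4).

(b) We have $0\le G(a,z)=-k+\gamma V(a+z)$. So $V(a+z)\ge k$, and (a) applies at tick $t+1$.

(c) After $s$ ticks the player can secure 0 by waiting forever. By (4), it can collect at most $k/8$ more. ∎

From now on $U(y)$ and $\bar F(y)$, for $y<s$, refer to opponents with $p=1/b$. They depend only on the law of $X$ up to $2s<D$, so they do not depend on the gadget. We can therefore define, before choosing a gadget,
$$\Phi(z)=\sum_{y<\min\{z,s\}}\bar F(y)\bigl(g(z,y)+\gamma U(y)\bigr),\qquad \Psi(z)=\sum_{y<z}g(z,y).$$

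**Lemma 4.** *Let $z\le Z_1$. Let $v(i)$ be the probability that Player 0 moves exactly $i$ ticks after a move of Player 1 that revealed age $a$.*

*(a) If $p=1$ and $v(i)\ge v_0$ for $1\le i\le z$, then $G(a,z)\ge-k+v_0\Psi(z)$.*

*(b) If $p=1/b$ and $v(z-y)\ge v_0$ for $0\le y<\min\{z,s\}$, then $G(a,z)\ge-k+v_0\Phi(z)$.*

*(c) If $p=1/b$, $q(a,z)<1$ and $v(i)\le v_1$ for $1\le i\le z$, then*
$$G(a,z)\le-\tfrac78k+v_1\bigl(\Phi(z)+\Psi(z)/b\bigr)+V(a+z).$$

*Proof.* Substitute $\nu_{a,z}(y)=v(z-y)\Pr[X>y]$ in (1). For (a), use $\Pr[X>y]=1$ and $V\ge0$. For (b), keep only the terms with $y<s$ and use $V\ge U$.

For (c), use $V(y)\le U(y)+k/8$ when $y<s$. When $s\le y<z$, we have $\Pr[X>y]=1/b$. Also $y+s<D$, so Lemma 3(c) gives $V(y)\le k/8$. These terms $k/8$ carry total probability at most 1. ∎

### Proof of Theorem 2

By Lemma 1 it suffices to find a forcing opponent. Fix any block $j$, and abbreviate $G[x,z]=G(jD+x,z)$ and $V[x]=V(jD+x)$.

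*Case 1: some credit is very large.* Suppose that
$$\max\{\Phi(z),\Psi(z)\}\ge4n^2(z+B)^2\quad\text{for some }z\le Z_1.$$
Take $p=1$ if $\Psi(z)$ meets this bound, and $p=1/b$ otherwise. Let $N=n(z+B)<D$, and let $\eta_x=k/N^2$ for $1\le x\le N$. Condition (5) holds because $k/N\le k/(nB)\le h$.

If $x+z\le N$, then from position $x$ we have $v(i)\ge k/(2N^2)$ for $1\le i\le z$. Lemma 4(a) or (b) gives $G[x,z]\ge k$. By Lemma 3(a), a move at such a position is followed by another within $z+s$ ticks.

Now $B+n(z+s)\le N$. Starting from any position below $B$, the policy therefore makes $n$ more moves if the gap survives the block. This has probability at least $1/2$, so the opponent is forcing.

In the remaining cases we have
$$\Phi(z),\ \Psi(z)<4n^2(z+B)^2\qquad\text{for all }z\le Z_1.\tag{6}$$

*Case 2: some small risk is ignored.* Suppose that, for some $i$,
$$\Phi(z)\le\frac{sZ_i}{80n}\quad\text{for all }z\le Z_i.$$
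By (6) and (4), these $z$ also satisfy $\Psi(z)/b\le16n^2Z_i^2/b\le sZ_i/(80n)$.

Take $p=1/b$, $m=4nk/Z_i$ and $N=B+s$. Put hazard $m/s$ at each of the positions $B+1,\dots,B+s$, and zero at the other gadget positions. Since $Z_i\ge4B$, we have $m\le h$ and $ms\le k$, so (5) holds.

Let $x<N$ and $z\le Z_i$, so that $x+z<D-s$. A move of Player 0 either ends the current gap or follows an earlier end of it. By Lemma 2, all of $v(1),\dots,v(z)$ are therefore at most $m/s+m\cdot4/s=20nk/(sZ_i)$. Lemma 4(c) gives
$$G[x,z]\le-\tfrac38k+V[x+z].\tag{7}$$

We show by downward induction that $V[x]\le k/8$ for all $x<D-s$. For $x\ge N$ this is Lemma 3(c). For $x<N$, the induction hypothesis and (7) give $G[x,z]<0$ for all $z\le Z_i$. The policy therefore waits more than $Z_i\ge s$ ticks, and Lemma 3(a) gives $V[x]\le k/8$.

In particular, after revealing a position $x<B$, the policy makes no move for $Z_i$ ticks. The gadget ends the gap with probability at least $1-e^{-m}\ge m/2$. If it does, at least $Z_i-N\ge Z_i/2$ ticks are lost. The expected loss is at least $mZ_i/4=nk$, so the opponent is forcing.

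*Case 3: every risk triggers a move.* Otherwise, for each $i$ there is $z_i\le Z_i$ with
$$\Phi(z_i)>\frac{sZ_i}{80n}.$$
By (6), $(z_i+B)^2>sZ_n/(320n^3)=RB^2/(1280n^4)>25B^2$. Hence $z_i>4B$.

Take $p=1/b$. Put $x_0=0$, $x_i=x_{i-1}+z_i-s$ and $N=x_n$, and note that $N+2B<D$. The gadget has hazard $m_i=320nk/Z_i$ at position $x_i$, for $1\le i\le n$, and zero elsewhere. Condition (5) holds because
$$\sum_im_i\le\frac{640n}{RB}\le h,\qquad \sum_im_i(N-x_i)\le\sum_{i<n}2m_iZ_{i+1}\le\frac{640n^2k}{R}\le k.$$

Let $B_i=B+2is\le2B$. The intervals $I_i=[x_i,x_i+B_i)$ are disjoint, since $x_i-x_{i-1}>2B$. Suppose that the gap survives the block. We claim that a move at a position $x\in I_{i-1}$ is followed by a move in $I_i$.

There is no hazard strictly between $x$ and $x_i$. If the policy moves at such a position, repeated use of Lemma 3(b) gives a move in $[x_i,x_i+s)\subseteq I_i$.

If it does not, its next move is at $x_i$ or later. Observe that
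$$x_i+s\le x+z_i<x_i+s+B_{i-1}.$$
For $y<s$, the position $x+z_i-y$ thus lies strictly after $x_i$. Lemma 2 gives $v(z_i-y)\ge m_i/(2s)$, and Lemma 4(b) gives
$$G[x,z_i]\ge-k+\frac{m_i}{2s}\cdot\frac{sZ_i}{80n}=k.$$
By Lemma 3(a), the next move comes before $x+z_i+s<x_i+B_i$. This proves the claim.

Starting in $I_0=[0,B)$, the policy thus makes $n$ more moves with probability at least $1/2$, and the opponent is forcing.

In all three cases Lemma 1 gives $\ell\ge(n/56)\,\ell^*$, where $n=\Theta(\ln\Delta/\ln\ln\Delta)$. ∎

## 7 Improved QFlip Strategies

In both proofs below, we run our strategy and an arbitrary LM strategy, the *comparator*, in separate games against the same moves of Player 0. We write $L'_T$ for the comparator's loss, and we fix its random coins in advance. It learns nothing between its moves. Its first move after any tick $t$ is therefore determined by Player 0's moves up to $t$.

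### 7.1 A Reward That Matches the Lower Bound

**Theorem 3.** *Let $\Delta\ge3$ be an integer with $\Delta>k$. Take $g(z,y)=\min\{z,\Delta\}$ and $\gamma=0$. Against every renewal opponent with gaps at most $\Delta$, every limit policy satisfies*
$$\ell\le\Bigl(4+\frac{2\ln\Delta}{1+\ln\ln\Delta}\Bigr)\ell^*.$$

*Proof.* For $z\le\Delta$ we have $G(a,z)=zq(a,z)-k$. The policy's waiting time $z$ at age $a$ thus satisfies
$$k\le z\le\Delta,\qquad q(a,z)\ge k/z,\qquad (z-1)\,q(a,z-1)\le k.$$
Each waiting period loses $\sum_{i<z}q(a,i)\le k$ ticks in expectation. If the policy makes $M$ paid moves by tick $T$, then $\mathbb EL_T\le2k\,\mathbb EM+k$.

Cut $[0,T]$ at the comparator's moves into intervals $[\sigma',\sigma)$, the last of which has $\sigma=T+1$. Consider an interval in which our policy moves, and condition on the history at its first move $t_0$ there. This determines $\sigma$. Let $\xi$ be Player 0's first move after $t_0$. The comparator loses at least $\Lambda=\max\{\sigma-\xi,0\}$ ticks of the interval.

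Let $t_1<\dots<t_J<\sigma$ be the moves that our policy plans to make as long as it has not flipped. Put $z_i=t_i-t_{i-1}$ and $P_i=\Pr[\xi>t_i]$, ending the list early if $P_i=0$. The planned move $t_i$ is made with probability $P_{i-1}$. Our moves are at least $k$ apart, so at most $\Lambda/k$ of them follow the first flip. Our expected number of moves in the interval is therefore at most
$$2+\Sigma+\mathbb E\Lambda/k,\qquad\text{where }\ \Sigma=\sum_{i=1}^{J-1}P_{i-1}.\tag{8}$$

Since $P_{i-1}-P_i\ge P_{i-1}k/z_i$, and $\sigma-t_i\ge z_{i+1}$ for $i<J$, we have
$$\mathbb E\Lambda/k\ \ge\ \sum_{i=1}^{J-1}P_{i-1}\,z_{i+1}/z_i.$$
Write $\lambda=\ln\Delta$. Every $x>0$ satisfies $1+\ln\lambda\le\lambda x-\ln x$. Apply this to $x=z_{i+1}/z_i$, multiply by $P_{i-1}$, and sum:
$$(1+\ln\lambda)\,\Sigma\le\lambda\,\mathbb E\Lambda/k+\sum_{i=1}^{J-1}P_{i-1}(\ln z_i-\ln z_{i+1}).$$
The last sum is the expectation of a telescoping sum over those $i<J$ with $\xi>t_{i-1}$. It is therefore at most $\lambda$.

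With $C=\lambda/(1+\ln\lambda)$, the bound (8) is thus at most $(C+2)(1+\mathbb E\Lambda/k)$. Summing over the intervals gives $k\,\mathbb EM\le(C+2)(\mathbb EL'_T+k)$. Hence $\ell\le2(C+2)\ell^*$. ∎

The policy never waits longer than $\Delta$, so the cap on $g$ has no effect and the player need not know $\Delta$.

### 7.2 Randomized Action Choice

With $\gamma=0$ and a constant credit, QFlip's table entry for moving is an affine function of the observed flip frequency in that state. The following strategy uses the same statistics but does not maximize over actions.

**Algorithm 1.** For each composite state keep the number $\alpha$ of moves made there and the number $\varphi$ that flipped, both initially 0. At each tick:

1. Compute $\hat q=(\varphi+1)/(\alpha+1)$ for the current state.
2. Move with probability $\hat q/(k+\hat q)$.
3. Update the counts of that state.

**Theorem 4.** *Against every renewal opponent with bounded gaps, Algorithm 1 has $\ell\le2\ell^*$. Equivalently, $\beta\ge2\beta^*-1$. If $\hat q$ is replaced by the exact $q(a,z)$, the same holds against every renewal opponent.*

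*Proof.* At tick $t$, let $t^-$ be the time of our previous move. Let $q_t$ and $\hat q_t$ be the exact and estimated flip probabilities. Let $m_t$ indicate that we move, and let $o_t$ indicate that we lose the tick. Call $t$ *late* if the comparator moves in $(t^-,t]$.

Condition on our coins and observations before $t$, and on Player 0's moves up to $t^-$. This determines $q_t$, $\hat q_t$ and whether $t$ is late. Player 0 has moved in $(t^-,t]$ with conditional probability $q_t$, independently of our current coin. The conditional expectation of $o_t-km_t$ is therefore
$$q_t\frac{k}{k+\hat q_t}-k\frac{\hat q_t}{k+\hat q_t}.\tag{9}$$
Its absolute value is at most $|q_t-\hat q_t|$. Put $e_T=\mathbb E\sum_{t\le T}|q_t-\hat q_t|$.

If we lose a tick that is not late, the comparator loses it too. Each of our moves at a late tick ends a waiting period that contains a comparator move. So we make no more such moves than the comparator makes in total. Summing (9) over the late ticks, and adding the other lost ticks, gives
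$$\mathbb E\sum_{t\le T}o_t\le\mathbb EL'_T+e_T.$$
Summing (9) over all ticks gives $k\,\mathbb E\sum_{t\le T}m_t\le\mathbb E\sum_{t\le T}o_t+e_T$. Hence
$$\mathbb EL_T\le2\,\mathbb EL'_T+3e_T.$$
With exact probabilities $e_T=0$, which proves the second statement.

For Algorithm 1, suppose that the gaps are at most $\Delta$. States with $z\ge\Delta$ have $q=\hat q=1$, and there are finitely many other states. Between two moves in a given state, the probability of moving there is fixed and positive. A state visited infinitely often therefore receives infinitely many moves, almost surely. Their outcomes are independent with mean $q(a,z)$, so its estimate converges.

It follows that $|q_t-\hat q_t|\to0$ almost surely. By bounded convergence, $e_T=o(T)$. ∎

Against the opponent of Theorem 1, the version with exact probabilities has benefit at least $1-2\epsilon$, while every limit policy with a constant reward has benefit at most $\epsilon$.

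## 8 Conclusions

We studied how far a change of reward can improve composite QFlip against renewal opponents. A constant reward can forfeit almost all of the available benefit. Within the parameter range of Theorem 2, the best local reward has worst-case loss ratio $\Theta(\log\Delta/\log\log\Delta)$. Randomizing the action choice brings the ratio down to 2 for bounded gaps.

Our lower bounds concern limit policies, so they do not describe a finite run or the effect of QFlip's decaying exploration. Theorem 2 is asymptotic and its constant is small. Its opponents have $\ell^*$ close to 0, so it bounds the ratio of losses rather than the difference of benefits. None of our results contradicts the theorem or the experiments of [10].

We leave open whether the barrier persists for rewards that also read the previous age $a$, for rewards that score a takeover below a wasted move, and for longer discount horizons. We also do not know whether 2 is the best factor for randomized rules that use only the current state and its flip probability.
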